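# A Short Proof of the Depth–Width Theorem for Deep Linear State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep state-space models (SSMs) are built by stacking linear recurrences, and one would like to know what the stacking contributes. Bao, Yu, Jiang and Li showed that $l$ diagonal linear layers of width $m$ reproduce every diagonal layer of width $l(m-1)+1$, and that this width is maximal. They also showed that the conversion turns a norm bound $c$ into $2c^{2/(l+1)}$. We give a short, self-contained proof of these results. First, a single induction on the depth yields both the conversion and a slightly better norm bound, with repeated and zero eigenvalues included. Next, maximality follows by comparing the number of poles of the transfer function with its decay at infinity. Finally, we prove the reverse conversion into one triangular layer of width $lm$. Its diagonal form, as originally stated, fails for some kernels, and we determine exactly which ones.

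## 1 Introduction

State-space models process long sequences through linear recurrences, often with diagonal state matrices [4, 5]. Practical architectures stack many such layers, which raises the question of how depth compares with width.

Bao, Yu, Jiang and Li [1] answered this question for linear SSMs, both without norm constraints (their Theorem 4.1) and with them (their Theorem 4.2). Their proof works in the time domain. It expands the kernel over all paths through the network and evaluates the path sums by Lagrange interpolation. The deep model is then given by closed formulas, which a further induction verifies. Degenerate eigenvalues require a passage to the limit, and maximality of the width requires a perturbation argument and an asymptotic separation lemma.

In this paper we remove these steps by building the transfer function one layer at a time. We use only elementary linear algebra and partial fractions, and we assume no result of [1]. Our theorems are numbered as in [1], and our contributions are the following.

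- We obtain the shallow-to-deep conversion in Theorem 4.1 and the norm bound in Theorem 4.2 from one identity, $1-qaz=q(1-az)+(1-q)$.
- We prove maximality of the width by a count of poles, with explicit witnesses. The same count gives the exact range of validity of the deep-to-shallow inclusion stated in [1].
- We deduce the depth bound (Theorem 4.3) and the extension to normal matrices (Corollary 4.4).

## 2 Related works

**Depth in linear recurrent models.** The closest work is [1], to which the depth–width theorems are due. We keep three ideas from its construction: using $m-1$ chains together with one auxiliary coordinate, ordering eigenvalues by modulus, and sharing the scale among $l+1$ factors. The resulting network is essentially the transpose of theirs. What differs is how it is derived and verified, and how maximality is proved. The stacking of hidden states in Theorem 4.1(c) is standard and also appears in [1].

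Lizaire et al. [6] allow arbitrary state matrices and show that the longest delay computed at depth $l$ and width $m$ is $l(m-1)$. This is a closely related capacity count. However, no diagonal model computes a positive delay, so their targets lie outside the spaces studied here.

**Transfer functions of state-space models.** Transfer functions are a classical tool of linear systems theory. In the SSM literature they are used to compute kernels [4], to parameterize layers [7], and to study the training of single and stacked layers [8]. We use them to compare hypothesis spaces.

**Series forms of phase-type distributions.** Cumani [3] brought acyclic phase-type distributions into series form by repeatedly rewriting one exponential stage in terms of a faster one. Bobbio et al. [2] developed the discrete-time counterpart. Our identity is the same device with complex coefficients, where a bound on moduli takes the place of positivity.

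## 3 Problem Formulation

This section recalls the model of [1] and expresses it through rational functions.

### 3.1 Deep Linear State-Space Models

A linear SSM of depth $l$ and width $m$ maps a scalar sequence $x(t)$, $t\ge0$, to a scalar sequence $y(t)$ by

$$
h_0(t)=x(t),\qquad h_k(t)=A_kh_k(t-1)+B_kh_{k-1}(t)\quad(1\le k\le l),\qquad y(t)=C^Th_l(t),
\tag{1}
$$

with $h_k(-1)=0$. Here $A_1,\dots,A_l,B_2,\dots,B_l\in\mathbb C^{m\times m}$ and $B_1,C\in\mathbb C^{m\times1}$. The model is *stable* if every $A_k$ has spectral radius less than $1$.

By linearity and time invariance, $y=\rho*x$, where the *kernel* $\rho$ is the response to the input $(1,0,0,\dots)$. The kernel is determined by its *transfer function* $R(z)=\sum_{t\ge0}\rho(t)z^t$.

**Lemma 3.1.** *Put $D_k(z)=(I-zA_k)^{-1}$. The transfer function of (1) is the rational function*

$$
R=C^TD_lB_l\cdots D_1B_1.
\tag{2}
$$

The proof is in Appendix A.1.

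### 3.2 Norm-Constrained Hypothesis Spaces

Let $\mathcal H^m_{c,l}$ be the set of kernels of stable models (1) in which every $A_k$ is diagonal and all entries of $B_1,\dots,B_l,C$ have modulus at most $c$. The value $c=\infty$ means that no bound is imposed.

A *mode* is a function $w/(1-az)$ with $|a|<1$. We call $w$ its *weight* and $a$ its *eigenvalue*. Either may be zero, so constants are modes. For $l=1$, formula (2) is a sum of modes with weights $C_i(B_1)_i$. Therefore

$$
\rho\in\mathcal H^n_{c,1}\iff R\text{ is a sum of $n$ modes with weights of modulus at most }c^2.
\tag{3}
$$

A sum of fewer than $n$ modes can be padded with modes of weight zero.

## 4 Main Results

### 4.1 Depth and Width without Norm Constraints

We first ask which shallow models a deep model can represent, and conversely.

**Theorem 4.1.** *Let $m,l\ge1$.*

*(a) $\mathcal H^{l(m-1)+1}_{\infty,1}\subseteq\mathcal H^m_{\infty,l}$.*

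*(b) $\mathcal H^{l(m-1)+2}_{\infty,1}\not\subseteq\mathcal H^m_{\infty,l}$. Indeed, for any $l(m-1)+2$ distinct numbers $a_i\in(0,1)$, the kernel $\rho(t)=\sum_i a_i^t$ is not in $\mathcal H^m_{\infty,l}$.*

*(c) Every $\rho\in\mathcal H^m_{\infty,l}$ is the kernel of a stable one-layer model of width $lm$ with a triangular state matrix.*

*(d) A kernel $\rho\in\mathcal H^m_{\infty,l}$ lies in $\mathcal H^{lm}_{\infty,1}$ if and only if all poles of $R$ are simple. This holds whenever no two layers share a nonzero eigenvalue. In all cases, $\rho$ is an $\ell^1$-limit of kernels in $\mathcal H^{lm}_{\infty,1}$.*

The proof is in Appendix A.3.

Parts (c) and (d) correct one clause of [1, Theorem 4.1], which asserts $\mathcal H^m_{\infty,l}\subseteq\mathcal H^{lm}_{\infty,1}$ with no condition. **That inclusion is false for every $l\ge2$ and $m\ge1$.** To see this, take $A_k=\frac12I$ for all $k$, $B_2=\dots=B_l=I$, and $B_1=C=(1,0,\dots,0)^T$. Then $R=(1-z/2)^{-l}$ has a multiple pole, while by (3) a diagonal layer of any width has only simple poles.

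The argument given for this clause in [1] produces a triangular state matrix, so what it establishes is (c). Part (d) proves the printed inclusion for every kernel for which it is true.

### 4.2 Depth and Width with Norm Constraints

The next theorem is the quantitative form of Theorem 4.1(a).

**Theorem 4.2.** *Let $m,l\ge1$ and $c_1>0$, and put $\lambda=(2^{l-1}c_1^2)^{1/(l+1)}$. Then $\mathcal H^{l(m-1)+1}_{c_1,1}\subseteq\mathcal H^m_{\lambda,l}$. In particular,*

$$
\sup_{\rho\in\mathcal H^{l(m-1)+1}_{c_1,1}}\ \inf\{c_2>0:\rho\in\mathcal H^m_{c_2,l}\}\ \le\ 2\left(\frac{c_1}{2}\right)^{\frac2{l+1}}\ <\ 2c_1^{\frac2{l+1}}.
$$

The proof is in Appendix A.3. The last expression is the bound of [1]. The small improvement is a by-product, and could also be had by tightening the estimates there.

The idea is to split the modes into $m-1$ groups of size $l$, with one mode left over. Working down from the output, each layer removes one mode from every group. Each removal leaves a constant behind, and the last coordinate supplies all these constants.

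For example, take $l=3$, $m=2$, $c_1=\frac12$ and $R=f+u$, where

$$
f=\frac{1/4}{1-z/4}+\frac{1/4}{1-z/2}+\frac{1/4}{1+z/2},\qquad u=\frac{1/4}{1-z/3}.
$$

Two removals give

$$
\left(1-\tfrac z4\right)f=\tfrac14+g,\qquad g=\frac{1/8}{1-z/2}+\frac{3/8}{1+z/2},\qquad \left(1-\tfrac z2\right)g=-\tfrac14+\frac{3/4}{1+z/2}.
$$

From these we read off $A_1=\operatorname{diag}(-\frac12,0)$, $A_2=\operatorname{diag}(\frac12,0)$, $A_3=\operatorname{diag}(\frac14,\frac13)$ and

$$
B_1=\begin{pmatrix}3/4\\1\end{pmatrix},\quad
B_2=\begin{pmatrix}1&-1/4\\0&1\end{pmatrix},\quad
B_3=\begin{pmatrix}1&1/4\\0&1/4\end{pmatrix},\quad
C=\begin{pmatrix}1\\1\end{pmatrix}.
$$

The second layer computes $(g,1)^T$ and the third computes $(f,u)^T$. All entries are bounded by $\lambda=1$.

### 4.3 Minimal Depth under a Prescribed Norm Bound

Solving for $l$ in Theorem 4.2 shows how many layers suffice to meet a given constraint.

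**Theorem 4.3.** *Let $K\ge1$, $c_1>0$, $c_2>2$ and $\rho\in\mathcal H^{K+1}_{c_1,1}$. Then*

$$
\min\left\{l\ge1:\rho\in\mathcal H^{\lceil K/l\rceil+1}_{c_2,l}\right\}\le\max\left\{1,\left\lceil\frac{2\ln(c_1/2)}{\ln(c_2/2)}-1\right\rceil\right\}.
$$

The proof is in Appendix A.3. The bound in [1] has $\ln c_1$ in place of $\ln(c_1/2)$. It too must be read with a maximum with $1$, since it equals $0$ at $c_1=2$, $c_2=8$.

### 4.4 Beyond the Diagonal Case

Without norm constraints, diagonalizable state matrices give the same kernels as diagonal ones, because the changes of basis in (2) can be absorbed into $B_1,\dots,B_l,C$. Theorem 4.1 therefore covers them as well. For norm bounds, define $\mathcal G^m_{c,l}$ like $\mathcal H^m_{c,l}$, but with normal state matrices.

**Corollary 4.4.** *Let $m,l\ge1$, $c_1>0$ and $n=l(m-1)+1$. Then $\mathcal G^n_{c_1,1}\subseteq\mathcal H^m_{c_2,l}\subseteq\mathcal G^m_{c_2,l}$ for*

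$$
c_2=(2^{l-1}nc_1^2)^{\frac1{l+1}}<2(nc_1^2)^{\frac1{l+1}}.
$$

The proof is in Appendix A.3.

## 5 Conclusion

The depth–width theorem rests on two facts. A layer can add one mode to each of $m-1$ coordinates while its last coordinate carries the input forward. A layer with $m$ nonzero eigenvalues forces an extra order of decay at infinity, and a sum of modes with positive weights and eigenvalues has only one such order. The first fact gives the conversion and its norm bound. The second shows that the width $l(m-1)+1$ is maximal.

Two limitations remain.

- The argument concerns linear time-invariant models and does not address nonlinear activations or training.
- We do not claim that the factor $2^{l-1}$ in Theorem 4.2 is optimal.

## A Proofs of the theorems and lemmas

### A.1 Proof of the Model Representation

**Proof of Lemma 3.1.** Take $x=(1,0,0,\dots)$ and put $\hat h_k=\sum_{t\ge0}h_k(t)z^t$. Then $\hat h_0=1$, and (1) gives $(I-zA_k)\hat h_k=B_k\hat h_{k-1}$. Thus $\hat h_k=D_kB_k\hat h_{k-1}$ and $R=C^T\hat h_l$. $\square$

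### A.2 Building Layers and Counting Poles

Let $S_k$ be the set of sums of $k$ modes with weights of modulus at most $2^{1-k}$. Note that the constant $1$ belongs to $S_1$.

**Lemma A.1.** *Let $k,m\ge1$, $f_1,\dots,f_{m-1}\in S_k$ and $u\in S_1$. Then*

$$
(f_1,\dots,f_{m-1},u)^T=D_kB_k\cdots D_1B_1
$$

*for some stable diagonal $A_1,\dots,A_k$ and some $B_1,\dots,B_k$ with entries of modulus at most $1$.*

**Proof.** We use induction on $k$. For $k=1$, put the eigenvalues of the $m$ modes in $A_1$ and their weights in $B_1$.

Let $k\ge2$ and consider $f=\sum_{i=1}^kw_i/(1-a_iz)\in S_k$, numbered so that $|a_1|$ is smallest. Set $q_i=a_1/a_i$, or $q_i=1$ if $a_i=0$. In either case $a_1=q_ia_i$ and $|q_i|\le1$, and we have $q_1=1$. The identity $1-a_1z=q_i(1-a_iz)+(1-q_i)$ gives

$$
(1-a_1z)f=\underbrace{\sum_{i=1}^kq_iw_i}_{\gamma}+\underbrace{\sum_{i=2}^k\frac{(1-q_i)w_i}{1-a_iz}}_{g}.
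$$

Here $|\gamma|\le k2^{1-k}\le1$, and $g\in S_{k-1}$ because $|1-q_i|\le2$.

Apply this to each $f_j$ to write $f_j=(g_j+\gamma_j)/(1-\alpha_jz)$ with $g_j\in S_{k-1}$, $|\gamma_j|\le1$ and $|\alpha_j|<1$. Write $u=w/(1-az)$ and set $A_k=\operatorname{diag}(\alpha_1,\dots,\alpha_{m-1},a)$. Then

$$
\begin{pmatrix}f_1\\\vdots\\f_{m-1}\\u\end{pmatrix}
=D_k\underbrace{\begin{pmatrix}1&&&\gamma_1\\&\ddots&&\vdots\\&&1&\gamma_{m-1}\\&&&w\end{pmatrix}}_{B_k}
\begin{pmatrix}g_1\\\vdots\\g_{m-1}\\1\end{pmatrix},
$$

where blank entries are zero. The entries of $B_k$ have modulus at most $1$, and the induction hypothesis applies to the vector on the right. $\square$

**Lemma A.2.** *Suppose that exactly $s$ of the diagonal matrices $A_1,\dots,A_l$ are invertible. Then $R(z)=O(|z|^{-s})$ as $z\to\infty$. Moreover, $R$ has at most $l(m-1)+s$ distinct poles, each the reciprocal of a nonzero eigenvalue of some $A_k$.*

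**Proof.** A diagonal entry $1/(1-az)$ of $D_k$ equals $1$ if $a=0$. Otherwise it is $O(1/|z|)$ and has the single pole $1/a$. So if $A_k$ is invertible, $D_k$ is $O(1/|z|)$ and has at most $m$ poles. If $A_k$ is singular, $D_k$ is $O(1)$ and has at most $m-1$ poles. Now multiply the factors in (2). $\square$

### A.3 Proofs of Main Theorems

**Proof of Theorem 4.1.**

(a) Each one-layer model satisfies some finite bound $c_1$. The claim is thus contained in Theorem 4.2, which is proved below from Lemma A.1.

(b) The function $R=\sum_i1/(1-a_iz)$ has $l(m-1)+2$ poles. If $\rho\in\mathcal H^m_{\infty,l}$, then Lemma A.2 forces $s\ge2$, so $zR(z)\to0$ as $z\to\infty$. But $zR(z)\to-\sum_i1/a_i\ne0$.

(c) Stack $h_1,\dots,h_l$ into $h\in\mathbb C^{lm}$, so that $y(t)$ is a fixed linear function of $h(t)$. Then (1) reads

$$
(I-N)h(t)=\Lambda h(t-1)+bx(t).
$$

Here $\Lambda=\operatorname{diag}(A_1,\dots,A_l)$, the vector $b$ is $B_1$ padded with zeros, and $N$ has $B_2,\dots,B_l$ on its block subdiagonal and zeros elsewhere. Multiplying by $(I-N)^{-1}$ gives a one-layer model. Its state matrix $(I-N)^{-1}\Lambda$ is lower triangular with the same diagonal as $\Lambda$, so it is stable.

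(d) Simple poles are necessary by (3). Conversely, suppose all poles are simple. By Lemma A.2 and partial fractions, $R$ is the constant $R(\infty)$ plus at most $l(m-1)+s$ modes. The constant vanishes if $s\ge1$, and counts as one more mode if $s=0$. The total is at most $l(m-1)+\max(s,1)\le lm$, so $\rho\in\mathcal H^{lm}_{\infty,1}$.

Each $D_k$ has only simple poles. If no two layers share a nonzero eigenvalue, then no two factors in (2) share a pole, so the poles of $R$ are simple. An arbitrarily small change of the diagonal entries achieves this condition. Finally, $\rho$ depends continuously in $\ell^1$ on these entries. Indeed, by (2) it is obtained by convolving the sequences $(A_k^tB_k)_{t\ge0}$ and applying $C^T$, and the map $a\mapsto(a^t)_{t\ge0}$ is continuous from the open unit disc to $\ell^1$. $\square$

**Proof of Theorem 4.2.** Let $\rho\in\mathcal H^{l(m-1)+1}_{c_1,1}$. Since $\lambda^{l+1}=2^{l-1}c_1^2$, (3) shows that $R/\lambda^{l+1}$ is a sum of $l(m-1)+1$ modes with weights of modulus at most $2^{1-l}$. Group them in any way as

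$$
R/\lambda^{l+1}=f_1+\dots+f_{m-1}+u,\qquad f_j\in S_l,\quad u\in S_1.
$$

Lemma A.1, with $C=(1,\dots,1)^T$, realizes this function with all entries bounded by $1$. Multiplying each of the $l+1$ factors $B_1,\dots,B_l,C$ by $\lambda$ realizes $R$ with all entries bounded by $\lambda$. $\square$

**Proof of Theorem 4.3.** Let $l$ be the stated upper bound and put $m=\lceil K/l\rceil+1$. Then $K+1\le l(m-1)+1$, so padding gives $\rho\in\mathcal H^{l(m-1)+1}_{c_1,1}$. Also $(l+1)\ln(c_2/2)\ge2\ln(c_1/2)$, which says that $2(c_1/2)^{2/(l+1)}\le c_2$. Theorem 4.2 now applies. $\square$

**Proof of Corollary 4.4.** As in [1], write the state matrix of the one-layer model as $U\Sigma U^*$ with $U$ unitary and $\Sigma$ diagonal. Then $R=(U^TC)^T(I-z\Sigma)^{-1}(U^*B_1)$. Both $U^TC$ and $U^*B_1$ have Euclidean norm at most $\sqrt n\,c_1$, so $\rho\in\mathcal H^n_{\sqrt n\,c_1,1}$. Theorem 4.2 gives the first inclusion. The second holds because diagonal matrices are normal. $\square$
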